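# ON THE SHARPNESS OF MIXTURE LOWER BOUNDS IN ESTIMATION OF A DENSITY AT A POINT OVER AN ARBITRARY CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be an arbitrary set of densities on $\mathbb R^m$, and let $f(0)$, or any other real parameter, be estimated from $n$ independent observations. We show that Le Cam's lower bound, which compares two mixtures with separated parameter values, is always sharp. It gives the minimax error probability of a fixed length interval, up to absolute constant factors in the probability and the length. It gives the minimax square error, up to an absolute constant and a factor 3 in the sample size. No convexity, linearity or entropy condition is needed.

A version with $j+1$ mixtures answers a question of Farrell. Among nonincreasing rates $a_n$ with $a_n/a_{2n}$ bounded, it characterizes those obtainable with limiting probability exceeding $p$, where $1/(j+1)\le p<1/j$. The best rate can therefore change only at $p=1/2,1/3,\dots$, and a class on $\mathbb R^2$ shows that it can change at all of these points.

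The customary form of the bound, with the mixtures on opposite sides of a threshold, is shown not to be always sharp. For parameters in a metric space with covering number $N$, two mixtures are sharp up to factors of order $\log\log N$ in accuracy and sample size. These factors cannot both be replaced by constants.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^m$ with a common density $f$, known only to lie in a set $C$. Farrell [8] asked how quickly $a_n$ may decrease if some estimator is to lie within $a_n$ of $f(0)$ with probability bounded away from zero, uniformly on $C$. His lower bounds concern smoothness classes, and probabilities that tend to one. They come from two densities which differ at $0$ and which $n$ observations cannot tell apart. Here we take up the question for every set $C$ and every confidence level.

A comparison of two densities is known to suffice in many problems. Stone [19] obtained matching upper and lower bounds for smoothness classes in all dimensions. Donoho and Liu [7] showed that two densities give the right rate for linear functionals on convex classes. Juditsky and Nemirovski [10] and Polyanskiy and Wu [17] obtained nonasymptotic results of this kind by convex duality. Cai and Low [2] treated finite unions of convex classes in white noise.

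Outside these cases two densities can give the wrong rate. The standard remedy, due to Le Cam [12], is to compare two mixtures of product densities; see Yu [21], and [3], [14] for applications. Usually the parameter lies below a threshold under one mixture and above it under the other, as in the method of two fuzzy hypotheses [20]. The work closest to ours is again [7]. There tests at different thresholds are combined by a binary search, and the threshold bound is shown to be attainable under a regularity condition on that bound. We know of no converse to Le Cam's bound for an arbitrary class. Dependence on the confidence level has been studied by Ma, Verchand and Samworth [15], with emphasis on levels near one. Farrell's question concerns the opposite end of the range.

We prove a converse without conditions. For this the two sets of parameter values must be allowed to interlace, and at confidence levels below one half more than two mixtures must be used.

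Some notation is needed. Let $T:C\to\mathbb R$ be any function, the leading case being $T(f)=f(0)$. Estimators may be randomized. A supremum over an empty set is $0$. For sets $S_0,\dots,S_j$ of parameter values let

$$
\alpha_n(S_0,\dots,S_j)=\sup\int\min(q_0,\dots,q_j),
\tag{1.1}
$$

where $q_i$ ranges over the finite convex combinations of the densities $f(x_1)\cdots f(x_n)$ with $f\in C$ and $T(f)\in S_i$. Call the sets *$\Delta$-separated* if points of different sets are always more than $\Delta$ apart. Define

$$
A_j(n,\Delta)=\sup\{\alpha_n(S_0,\dots,S_j):\ S_0,\dots,S_j\text{ are }\Delta\text{-separated}\}.
\tag{1.2}
$$

Thus $A_1$ is the quantity in Le Cam's bound. On the side of estimation define

$$
B_j(n,a)=\inf_{\gamma^1,\dots,\gamma^j}\ \sup_{f\in C}\ P_f\Big(\min_{i\le j}|\gamma^i-T(f)|>a\Big),
\tag{1.3}
$$

the infimum being over lists of $j$ estimators based on $n$ observations. In particular $B_1(n,a)$ is the minimax error probability of a confidence interval of length $2a$.

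**Theorem 1.1.** *For every $C$ and real $T$, all integers $n,j,k\ge1$ and all $a>0$,*

$$
B_j(n,a)\ge\frac{A_j(n,2a)}{j+1},\qquad B_j\big(n,(1+k^{-1})a\big)\le c_jk^jA_j(n,2a),
\tag{1.4}
$$

*where $c_j=2\cdot4^j(j+1)^{2j+1}/j!$. In particular $c_1=64$.*

The first inequality is the usual lower bound and the second is its converse. The sample size is the same on both sides. The lengths can be brought as close together as desired at the price of a constant factor in the probability.

Call a sequence $\{a_n\}$ *regular* if it is positive and nonincreasing and $\sup_n a_n/a_{2n}<\infty$. For $0\le p<1$, call it *obtainable at level $p$* if there are $K<\infty$ and estimators $\gamma_n$ such that

$$
\liminf_{n\to\infty}\ \inf_{f\in C}P_f(|\gamma_n-T(f)|\le Ka_n)>p .
\tag{1.5}
$$

Farrell's question is the case $p=0$.

**Theorem 1.2.** *Let $C$ and the real parameter $T$ be arbitrary, let $\{a_n\}$ be regular, and let $1/(j+1)\le p<1/j$. Then $\{a_n\}$ is obtainable at level $p$ if and only if*

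$$
\limsup_{n\to\infty}A_j(n,Ka_n)<1\quad\text{for some }K<\infty .
\tag{1.6}
$$

*It is obtainable at level $0$ if and only if (1.6) holds for some $j$.*

For square error put

$$
R_n=\inf_{\gamma_n}\sup_{f\in C}E_f(\gamma_n-T(f))^2,\qquad V_n=\sup_{a>0}a^2A_1(n,2a).
$$

**Theorem 1.3.** *For every $C$, real $T$ and $n\ge1$,*

$$
R_n\ge V_n/2,\qquad R_{3n}\le20000\,V_n .
\tag{1.7}
$$

By Theorem 1.2 the obtainable regular rates can change only at the levels $1/2,1/3,\dots$. They may change at every one of them. To see this we impose a Taylor remainder condition like Farrell's on sectors of unknown direction.

Let $m=2$ and $0<s_1\le s_2\le\cdots$. Put $\kappa_1=1$, and $\kappa_l=2/(2l+1)$ for $l\ge2$. Let $C(s)$ consist of the infinitely differentiable densities $f\le1$ with the following property. For each $l$ there are a closed sector $W$ with vertex $0$ and angle $2\pi\kappa_l$, and a polynomial $P$ of degree less than $s_l$, such that

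$$
|f(x)-P(x)|\le\|x\|^{s_l},\qquad x\in W,\ \|x\|\le1 .
\tag{1.8}
$$

**Theorem 1.4.** *Let $C=C(s)$, $T(f)=f(0)$, and $r_j=s_j/(2s_j+2)$. If $1/(j+1)\le p<1/j$, a regular sequence $\{a_n\}$ is obtainable at level $p$ if and only if $\liminf n^{r_j}a_n>0$.*

Hence every nondecreasing sequence of exponents in $(0,1/2)$ occurs. If the $s_j$ increase strictly, there is no best rate in Farrell's sense: the exponent can always be improved by accepting a smaller positive probability.

We next show that interlacing sets are needed. For $\Delta\ge0$ let

$$
A^*(n,\Delta)=\sup_t\alpha_n\big((-\infty,t],\,(t+\Delta,\infty)\big).
$$

If $0\le T\le1$ and $0<a\le1/2$, the binary search argument of Donoho and Liu gives

$$
B_1(n,2a)\le2\log_2(1/a)\,A^*(n,2a).
\tag{1.9}
$$

The proof is recalled in Section 3. Together with Lemma 1.8(c) below, it shows that estimation needs at most a constant times $\log\log(1/a)$ as many observations as the threshold tests, as $a\to0$. This factor cannot be reduced.

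**Theorem 1.5.** *Let $T(f)=f(0)$. There is a set $C$ of smooth densities with $0\le f(0)\le1$ such that $A^*(n,0)\le2^{1-n}$ for all $n$, while*

$$
\lim_{n\to\infty}\ \sup_{\gamma_n}\ \inf_{f\in C}P_f\big(|\gamma_n-f(0)|\le2^{-5^n-2}\big)=0 .
\tag{1.10}
$$

*There is also a set of smooth densities, with $f(0)$ unbounded, such that $A^*(n,0)\le2^{1-n}$ and $B_1(n,a)=1$ for all $n$ and $a$.*

The last two theorems concern estimation at many points, or of the entire function. Let $T$ take values in a metric space with metric $d$. Definitions (1.1) and (1.2) are unchanged.

**Theorem 1.6.** *Suppose $T(C)$ is covered by $N$ closed balls of radius $a$, and $A_1(n,a)\le1/2$. Let $\lambda$ be the least nonnegative integer with $(4/3)^\lambda\ge\log N$. There is an estimator $\gamma$, based on at most $c(\lambda+1)n$ observations with $c$ an absolute constant, such that*

$$
\inf_{f\in C}P_f\big(d(\gamma,T(f))\le(\lambda+2)a\big)\ge0.9 .
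\tag{1.11}
$$

The classical method of testing between balls [1], [12] pays in sample size a factor of the order of the (local) metric entropy. Here only the logarithm of the entropy appears.

Suppose for example that $\log N$ is bounded by a power of $1/a$. This holds for any subset of a Hölder ball on a cube, under any $L_p$ norm. If (1.6) holds with $j=1$ and $a_n=n^{-r}$, then Theorem 1.6 and Lemma 1.8(c) give the rate $n^{-r}(\log n)^{1+r}$. The proof that (1.6) is necessary is valid in any metric space. So for such classes two mixtures always give the right exponent at level $1/2$.

**Theorem 1.7.** *For every integer $R\ge1$ and every $\varepsilon>0$ there are a finite set $C$ of smooth densities and points $x_1,\dots,x_\nu$ with the following property. For $T(f)=(f(x_1),\dots,f(x_\nu))$ and the maximum norm, $A_1(1,1)\le\varepsilon$, but every estimator based on $R$ observations satisfies*

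$$
\inf_{f\in C}P_f(\|\gamma-T(f)\|_\infty\le R)\le\varepsilon .
$$

Thus sharpness up to absolute constants holds for estimation at one point, and fails when the number of points is unrestricted. We have not determined the exact order of the loss in Theorem 1.6. We also stress that the theorems do not evaluate $A_j$ for a given class, and that the estimators are not meant for computation.

The proofs of Theorems 1.1, 1.2, 1.3 and 1.6 apply to any family dominated by a $\sigma$-finite measure. All of them use the following lemma. For $j=1$ it is classical; see Kraft [11] and Le Cam [12]. One may read $\phi_i$ as the probability of declaring that $T(f)\notin S_i$.

**Lemma 1.8.** *Fix $S_0,\dots,S_j$ and write $\alpha_n$ for (1.1). For measurable functions $\phi_0,\dots,\phi_j$ of $n$ observations, with values in $[0,1]$, let $e_i=\sup\{E_f\phi_i:f\in C,\ T(f)\in S_i\}$.*

(a) *If $\sum\phi_i\ge1$, then $\alpha_n\le\sum e_i$.*

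(b) *There are such functions with $\sum\phi_i=1$ and $\sum e_i=\alpha_n$.*

(c) *$\alpha_n$ is nonincreasing in $n$, and for integers $b\ge1$,*

$$
\alpha_{bn}\le(j+1)\exp\{-2b(1-\alpha_n)^2/(j+1)^2\}.
$$

**Proof.** Part (a) follows from $\min_i q_i\le\sum\phi_iq_i$.

For (b), if some $S_i$ contains no value of $T$, take that $\phi_i$ equal to $1$. Otherwise consider $\sum\int\phi_iq_i$. It is affine and continuous in $\phi$ for the weak\* topology, and in $q$ for the $L_1$ topology. The nonnegative $\phi$ with $\sum\phi_i=1$ form a compact convex set, and the $q$ form a convex set. Under these conditions Sion's minimax theorem [18] gives $\min_\phi\sup_q=\sup_q\min_\phi$. The right side is $\alpha_n$.

Monotonicity follows from (a) and (b) by ignoring an observation. For the last claim, average the functions in (b) over $b$ blocks of $n$ observations. The averages $\bar\phi_i$ sum to $1$, so at least one of the events $\bar\phi_i\ge e_i+(1-\alpha_n)/(j+1)$ occurs. Apply (a) to their indicators and use Hoeffding's inequality. $\square$

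Our method is to apply a randomly chosen test to the data and to average over the choice. Only the average error of the tests then matters, and no bound on their number is required. For finitely many hypotheses and $j=1$ this is the idea of error-correcting output codes, due to Dietterich and Bakiri [6]; see also Guruswami and Sahai [9]. Section 2a adapts it to a continuous parameter and to all $j$. Section 2b gives an iterative construction for metric spaces. Sections 2c and 2d contain the examples, and the theorems are proved in Section 3.

Thresholds at the probabilities $1/j$ are known in inductive inference [16] and in replicable learning [4], where they arise from a counting argument like the one used for Theorem 1.2. The entropy calculation in Lemma 2.5 is modelled on Csirmaz's lower bound for secret sharing [5].

## 2a. Constructions for a real parameter

Fix $n,j,k$ and $a$. Write

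$$
A=A_j(n,2a),\qquad \beta=\frac1{4k(j+1)^2},\qquad I_u=\Big[\frac{2au}k,\frac{2a(u+1)}k\Big),\quad u\in\mathbb Z .
$$

If $|u-v|>k$, then $I_u$ and $I_v$ are $2a$-separated. We construct a statistic $\psi_u$ which measures the evidence against $I_u$.

**Lemma 2.1.** *There are measurable functions $\psi_u$ of $n$ observations, with values in $[0,1]$, such that*

$$
E_f\psi_u\le(j+1)\beta A\quad\text{if }T(f)\in I_u,
\tag{2.1a}
$$

$$
\sum_{i=0}^j\psi_{u_i}\ge\tfrac12(j+1)!\,\beta^{j+1}\quad\text{if }u_0,\dots,u_j\text{ differ pairwise by more than }k.
\tag{2.1b}
$$

**Proof.** First consider only the integers with $|u|\le U$. Give them independent labels $\omega_u$. Each of the labels $0,\dots,j$ has probability $\beta$, and otherwise $u$ is blank. Integers outside the range are blank. Call $u$ *isolated* if it is not blank and every other integer within distance $k$ of it is blank.

Let $S_i(\omega)$ be the union of the $I_u$ with $u$ isolated and $\omega_u=i$. These sets are $2a$-separated. For each of the finitely many $\omega$, choose $\phi_0^\omega,\dots,\phi_j^\omega$ by Lemma 1.8(b). Define

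$$
\psi_u^U=E_\omega\big[1\{u\text{ is isolated}\}\,\phi^\omega_{\omega_u}\big].
$$

If $T(f)\in I_u$ and $u$ is isolated, then $E_f\phi^\omega_{\omega_u}\le A$. The probability of isolation is at most $(j+1)\beta$. This gives (2.1a).

Let $u_0,\dots,u_j$ lie in the range and differ pairwise by more than $k$. They receive the $j+1$ different labels with probability $(j+1)!\beta^{j+1}$. At most $2k(j+1)$ other integers lie within distance $k$ of one of them. These are all blank, independently, with probability at least $1-2k(j+1)^2\beta=1/2$. When both events occur, every $u_i$ is isolated and $\sum_i\phi^\omega_{\omega_{u_i}}=1$. This gives (2.1b).

Now let $U\to\infty$, and take a cluster point of $(\psi_u^U)_{u\in\mathbb Z}$ in the product of the weak\* topologies. Condition (2.1a) is preserved. Each of the countably many inequalities (2.1b) is preserved almost everywhere. Set every $\psi_u$ equal to $1$ on the union of the exceptional null sets. $\square$

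## 2b. Constructions for a metric parameter

In a general metric space too few points would be isolated. We therefore improve a distribution on a finite set $Z$ of candidates in stages. Write $B(\theta,\rho)$ for the closed ball of radius $\rho$ about $\theta$.

**Lemma 2.2.** *Suppose $A_1(n,a)\le1/24$. Let $\rho>0$, and let $w$ be a probability distribution on $Z$. From $w$, $\rho$ and $n$ observations one can construct a distribution $w^+$ on $Z$ with the following property. If $f\in C$, $\theta=T(f)$ and $w(B(\theta,\rho))>0$, then*

$$E_f\log\frac1{w^+(B(\theta,\rho+a))}\le\frac34\log\frac1{w(B(\theta,\rho))}+4 .
\tag{2.2}
$$

**Proof.** Put $\epsilon=1/24$. For $D\subset Z$ let $S_0=\bigcup_{z\in D}B(z,\rho)$, and let $S_1$ consist of the points more than $a$ from every point of $S_0$. Let $F(D)$ be the function $\phi_1$ of Lemma 1.8(b) for these sets. Then

$$
\begin{aligned}
E_fF(D)&\ge1-\epsilon&&\text{if }D\text{ meets }B(\theta,\rho),\\
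E_fF(D)&\le\epsilon&&\text{if }D\text{ misses }B(\theta,\rho+a).
\end{aligned}
\tag{2.3}
$$

Hold the observations fixed and let $z_1,\dots,z_M$ be independent with distribution $w$. Averaging over these points, define

$$
g_M(z)=E\,F(\{z,z_2,\dots,z_M\}),\qquad \bar g_M=\sum_zw(z)g_M(z).
$$

The variables $g_M(z_i)-\bar g_M$ are the projections of $F(\{z_1,\dots,z_M\})$ on the spaces of mean zero functions of $z_i$. These spaces are mutually orthogonal, and a variable with values in $[0,1]$ has variance at most $1/4$. By Bessel's inequality the measure

$$
w_M(z)=4M\,w(z)\,(g_M(z)-\bar g_M)^2
$$

has total mass at most $1$. Hence

$$
\tfrac12w+\tfrac18\sum_{M=1,2,4,8,\dots}M^{-1/2}w_M
\tag{2.4}
$$

has mass between $1/2$ and $1$. Let $w^+$ be its normalization, which dominates (2.4).

Write $x=w(B(\theta,\rho))$, $y=w(B(\theta,\rho+a))$ and $x^+=w^+(B(\theta,\rho+a))$. Always $x^+\ge y/2\ge x/2$. We claim that

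$$
P_f(x^+\ge x^{2/3}/48)\ge3/4 .
\tag{2.5}
$$

This is immediate if $y>\epsilon$. Otherwise choose a power $M$ of two with $\epsilon/2<My\le\epsilon$. The points $z_1,\dots,z_M$ all miss $B(\theta,\rho+a)$ with probability at least $1-\epsilon$. So (2.3) gives $E_f\bar g_M\le2\epsilon$.

Let $h$ be the $w$-average of $g_M$ over $B(\theta,\rho)$. By (2.3), $E_f(1-h)\le\epsilon$. Markov's inequality applied to $(1-h)+\bar g_M$ shows that $h-\bar g_M\ge1/2$ with probability at least $1-6\epsilon=3/4$. On this event Jensen's inequality gives $w_M(B(\theta,\rho))\ge Mx$, and hence $x^+\ge M^{1/2}x/8$. Therefore

$$
(x^+)^3\ge\frac y2\cdot\frac{Mx^2}{64}\ge\frac{x^2}{6144},
$$

which implies (2.5). The left side of (2.2) is consequently at most

$$
\big(\tfrac34\cdot\tfrac23+\tfrac14\big)\log(1/x)+\log48,
$$

and (2.2) follows. $\square$

## 2c. Densities that are smooth on a sector

The next lemma uses Farrell's method of perturbing a locally constant density. The $j+1$ perturbations are arranged to have a common part away from the origin.

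**Lemma 2.3.** *Fix $j$. For all sufficiently small $\delta>0$ there are $f_0,\dots,f_j\in C(s)$ such that*

$$
f_i(0)=\frac1{50}+i\delta,\qquad\int\frac{(f_i-f_0)^2}{f_0}\le c\,\delta^{1/r_j},
\tag{2.6}
$$

*where $c$ does not depend on $\delta$.*

**Proof.** Since $(j+1)\kappa_{j+1}<1$, there are closed sectors $W_0,\dots,W_j$ of angle $2\pi\kappa_{j+1}$ that meet only at $0$. Let $v$ be a smooth function of the polar angle, with $0\le v\le j$ and $v=i$ on $W_i\setminus\{0\}$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Choose a smooth density $f_*\le1/2$ equal to $1/50$ for $\|x\|\le2$, and a smooth density $b$ supported in $1<\|x\|<2$. Put $h=(j\delta)^{1/s_j}$, assume $h\le1/2$, and define

$$
\begin{aligned}
e_i(x)&=\delta\,\chi(x)\big[i\chi(x/h)+(1-\chi(x/h))v(x)\big],\\
f_i&=f_*+e_i-b\int e_i .
\end{aligned}
$$

For small $\delta$ these are smooth densities, at most $1$, and at least $1/100$ for $\|x\|\le2$. On the unit disc,

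$$
f_i(x)-f_i(0)=\delta(1-\chi(x/h))(v(x)-i).
$$

This vanishes on $W_i$, which gives (1.8) for $l>j$ with $P$ constant. It vanishes for $\|x\|\le h$ and is at most $j\delta=h^{s_j}$ in absolute value. It is therefore bounded by $\|x\|^{s_j}$, which gives (1.8) for $l\le j$. Finally,

$$
f_i(x)-f_0(x)=i\delta\Big(\chi(x/h)-h^2b(x)\int\chi\Big).
$$

The integral in (2.6) is thus $O(\delta^2h^2)=O(\delta^{1/r_j})$. $\square$

## 2d. Two discrete experiments

The remaining examples are easiest to describe with observations in a countable set $\mathcal Y$. They are converted to densities as follows.

Choose smooth densities $g_y$, $y\in\mathcal Y$, with disjoint supports outside the unit ball. Let $P$ be a finitely supported distribution on $\mathcal Y$, let $0<\eta<1$, and put

$$
f=\eta\,b+(1-\eta)\sum_yP(y)g_y,
\tag{2.7}
$$

where $b$ is a smooth density supported in the unit ball. By the choice of $b$, we can give $f$ any prescribed nonnegative values at finitely many interior points of the ball.

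Given that no observation falls in the ball, a sample from $f$ is a sample from $P$ followed by a known randomization. So an upper bound on the probability of success with $n$ discrete observations remains valid for (2.7) after adding $n\eta$.

**The first experiment.** Take a complete binary tree of depth $L$, with leaves $0,\dots,2^L-1$ from left to right. The parameter assigns a direction, left or right, to every internal node. Following the directions from the root leads to the *true leaf*. One observation shows $L$, and shows the direction at each node independently with probability $3/4$.

**Lemma 2.4.** (a) *For every leaf $\ell$ there is a test of whether the true leaf is at most $\ell$ which is always correct when the true leaf is $\ell$. Otherwise it is correct whenever some observation shows the node at which the paths to $\ell$ and to the true leaf divide.*

(b) *If the directions are chosen independently and uniformly, no estimator based on $n$ observations finds the true leaf with probability greater than $\exp(-L4^{-n-1})$.*

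**Proof.** For (a), walk from the root toward $\ell$. Stop at the first node whose direction has been shown and disagrees with the walk. Answer "greater than $\ell$" if there is such a node and it points right. In all other cases answer "at most $\ell$". No disagreement can occur above the dividing node, which proves (a).

For (b), let $\pi$ be the posterior distribution of the true leaf. Its value at the true leaf is $2^{-H}$, where $H$ counts the nodes on the true path that are never shown. The variable $H$ is binomial with parameters $L$ and $4^{-n}$. The probability of success is at most

$$
E\max_\ell\pi(\ell)\le\Big(E\sum_\ell\pi(\ell)^2\Big)^{1/2}=(E2^{-H})^{1/2}=(1-4^{-n}/2)^{L/2}.\qquad\square
$$

**The second experiment.** Fix $R$. Put $t=3R$ and $D=5R$, and let $Q$ be a large integer. For each *level* $l=1,\dots,D$ let

$$
k_l=Q^{(t+2)^l},
$$

and let $E_l$ be a set of $k_l^{t+1}$ elements. Take these sets disjoint. Then

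$$
\frac1{k_l}\sum_{l'<l}|E_{l'}|\le\frac DQ .
\tag{2.8}
$$

An *index* is a sequence $c=(i_1,\dots,i_D)$ with $1\le i_l\le k_l$. Its *tail at level $l$* is $(i_{l+1},\dots,i_D)$. For each level $l$ and each tail $v$ at that level, choose a function $r_{l,v}:E_l\to\{1,\dots,k_l\}$, so that the following holds.

> (2.9) If values are prescribed for the functions $r_{l,v}$ belonging to at most $t$ distinct tails at one level, then at least $Q$ elements of $E_l$ have all the prescribed values.

Such a choice exists for large $Q$. Indeed, choose all values independently and uniformly. Each count in (2.9) is then binomial with mean at least $k_l\ge2Q$. By Chernoff's bound it is less than $Q$ with probability at most $e^{-Q/4}$. The number of conditions is bounded by a polynomial in $Q$.

For an index $c$, with tail $v(l)$ at level $l$, define

$$
\begin{aligned}
Y_c&=\bigcup_l\{e\in E_l:r_{l,v(l)}(e)<i_l\},\\
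Z_{c,l}&=\{e\in E_l:r_{l,v(l)}(e)=i_l\},\\
J_{c,l}&=Y_c\cup\bigcup_{l'\ne l}Z_{c,l'} .
\end{aligned}
$$

The parameter $\theta$ assigns a bit to each element of $\bigcup E_l$. One observation consists of a uniformly chosen index $c$ and the restriction of $\theta$ to $Y_c$. Call two parameters adjacent if they agree on some $J_{c,l}$. Let the metric $d$ be the minimum of the resulting graph distance and $2R+1$.

**Lemma 2.5.** (a) *If two priors on $\theta$ have $1$-separated supports, the corresponding distributions $q_0,q_1$ of one observation satisfy $\sum_y\min(q_0(y),q_1(y))\le D^2/Q$.*

(b) *If $\theta$ is uniform, every estimator $\hat\theta$ based on $R$ observations satisfies*

$$
P\big(d(\hat\theta,\theta)\le2R\big)\le(Dk_1\cdots k_D)^{2R}\,2^{-Q}.
\tag{2.10}
$$

**Proof.** (a) Let $\sigma$ be a fair bit and draw $\theta$ from the prior numbered $\sigma$. By separation, $\sigma$ is a function of the restriction of $\theta$ to any one set $J_{c,l}$.

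Measure entropy $H$ and mutual information $I$ in bits. Fix $c$. Let $h_l$ be the conditional entropy of $\sigma$ given the restriction of $\theta$ to $Y_c\cup\bigcup_{l'>l}Z_{c,l'}$. Then $h_0=0$.

Fix $l\ge1$, and let $v$ be the tail of $c$ at level $l$. We use four restrictions of $\theta$:

- $\xi_i$ is its restriction to $\{e\in E_l:r_{l,v}(e)=i\}$;
- $U$ is its restriction to $\bigcup_{l'<l}E_{l'}$;
- $U'$ is the part of $U$ indexed by $Y_c$;
- $W$ is its restriction to $\bigcup_{l'>l}\big((Y_c\cap E_{l'})\cup Z_{c,l'}\big)$, a set that depends only on $v$.

Put $G=(W,\xi_1,\dots,\xi_{i_l-1})$. The pair $(U,G)$ includes all coordinates in $J_{c,l}$, so it determines $(\sigma,U')$. Hence

$$
h_l-h_{l-1}=I(\sigma;\xi_{i_l}\mid G,U')\le I(\sigma,U';\xi_{i_l}\mid G)\le I(U;\xi_{i_l}\mid G).
$$

The right side does not depend on $i_1,\dots,i_{l-1}$. With $v$ fixed, the chain rule shows that its sum over $i_l$ is at most $H(U)\le\sum_{l'<l}|E_{l'}|$. By (2.8), the average of $h_l-h_{l-1}$ over $c$ is at most $D/Q$.

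The average of $h_D$ is the conditional entropy of $\sigma$ given one observation, and it is therefore at most $D^2/Q$. A bit with mean $u$ has entropy at least $2\min(u,1-u)$. So this conditional entropy is at least $\sum_y\min(q_0(y),q_1(y))$.

(b) Condition on the $R$ observed indices. If $d(\hat\theta,\theta)\le2R$, then $\hat\theta$ and $\theta$ agree on the intersection of some $2R$ sets $J_{c,l}$, repetitions being allowed. Fix one such sequence of sets. Their indices, together with the observed ones, make at most $t$ indices.

Call a level $l$ *branching* if two of these indices have the same tail at that level but different $i_l$. As $l$ decreases, the number of distinct sequences $(i_l,\dots,i_D)$ among them never falls, and it rises at each branching level. There are thus at most $t-1$ branching levels. At most $2R$ levels occur as second subscripts of the chosen sets. Since $D=t+2R$, some level $l$ is of neither kind.

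At this level, equal tails have equal $i_l$. By (2.9), at least $Q$ elements lie in $Z_{c,l}$ for every one of the indices. These elements belong to all the chosen sets $J$, and to none of the observed sets $Y_c$. The corresponding bits of $\theta$ are uniform and independent of the data. So $\hat\theta$ matches them with probability at most $2^{-Q}$. Summing over the sequences of sets gives (2.10). $\square$

## 3. Proofs of the theorems

**Proof of Theorem 1.1.** Let $S_0,\dots,S_j$ be $2a$-separated. Since the mixtures in (1.1) are finite, we may take these sets finite. An interval of length $2a$ meets at most one of them. So the $j$ intervals $[\gamma^i-a,\gamma^i+a]$ miss at least one set altogether. Let $\phi_i$ be the conditional probability, given the observations, that $S_i$ is missed. Lemma 1.8(a) gives the first inequality in (1.4).

For the second, take the functions of Lemma 2.1 and put

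$$
\tau=\tfrac12\,j!\,\beta^{j+1},\qquad G=\{u\in\mathbb Z:\psi_u<\tau\}.
$$

By (2.1b), $G$ contains no $j+1$ integers that differ pairwise by more than $k$. In particular it is finite. Let $u_1$ be its least element, and let $u_{i+1}$ be its least element greater than $u_i+k$. This process stops after at most $j$ elements have been chosen.

The intervals $I_{u_i}\cup\dots\cup I_{u_i+k}$ have length $2a(1+k^{-1})$ and cover every $I_u$ with $u\in G$. Take their midpoints as the list, adding zeros if necessary. If $T(f)\in I_u$, the list can fail only when $u\notin G$. By (2.1a),

$$
P_f(u\notin G)\le\frac{(j+1)\beta A}{\tau}=c_jk^jA .\qquad\square
$$

**Proof of Theorem 1.2.** For a fixed integer $b$ write $\nu=\lfloor n/b\rfloor$. Regularity gives

$$
a_\nu=O(a_n).
\tag{3.1}
$$

Suppose (1.5) holds. For large sample sizes the coverage is at least some $p'>1/(j+1)$. Compute $\gamma_\nu$ independently on $b$ blocks. Let $S_0,\dots,S_j$ be finite and $2Ka_\nu$-separated. Their closed $Ka_\nu$-neighborhoods are disjoint, so one of these contains at most $b/(j+1)$ of the estimates. Lemma 1.8(a) and Hoeffding's inequality give

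$$
A_j(n,2Ka_\nu)\le(j+1)\exp\{-2b(p'-(j+1)^{-1})^2\}.
$$

Choose $b$ to make this at most $1/2$. Since $A_j$ is nonincreasing in its second argument, (3.1) yields (1.6).

Conversely, suppose $A_j(n,Ka_n)\le1-\eta$ for large $n$, with $\eta>0$. Theorem 1.1 with $k=1$ and Lemma 1.8(c) give

$$
B_j(n,Ka_\nu)\le c_j(j+1)\exp\{-2b\eta^2/(j+1)^2\}.
$$

Choose $b$ so that the right side is less than some fixed $\epsilon<1-jp$. Take a list with error probability at most $\epsilon$ and select one of its members uniformly at random. The coverage is at least $(1-\epsilon)/j>p$. By (3.1) this proves (1.5).

Finally, a positive limit inferior exceeds $1/(j+1)$ for some $j$. This gives the assertion about level $0$. $\square$

**Proof of Theorem 1.3.** Markov's inequality and Theorem 1.1 give

$$
R_n\ge a^2B_1(n,a)\ge a^2A_1(n,2a)/2
$$

for every $a$. This is the first inequality.

For the second we may assume $V_n<\infty$. Fix $\sigma>0$ with $\sigma^2>V_n$. For each $l\ge0$, the construction in Theorem 1.1 with $j=k=1$ and $a=2^l\sigma$ gives a closed interval $H_l$ of length $2^{l+2}\sigma$ such that

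$$
P_f(T(f)\notin H_l)\le64\cdot4^{-l},\qquad f\in C .
$$

All of these intervals use the same $n$ observations. We combine them in the manner of Lepski [13]. Take the least $l$ for which $\bigcap_{l'\ge l}H_{l'}$ is nonempty, and let $\gamma$ be the left endpoint of this intersection. Put $\gamma=0$ if there is no such $l$.

If all $H_{l'}$ with $l'\ge l$ contain $T(f)$, then $\gamma\in H_l$. Therefore

$$
P_f(|\gamma-T(f)|>2^{l+2}\sigma)\le\tfrac{256}3\,4^{-l},\qquad l\ge0 .
$$

It follows that $P_f(|\gamma-T(f)|>x)\le5500\,\sigma^2/x^2$ for all $x>0$. The median of three independent copies of $\gamma$ has error greater than $x$ only if two of the copies do. Its square error risk is at most

$$
\int_0^\infty\min\{1,\,3(5500\,\sigma^2/y)^2\}\,dy=11000\sqrt3\,\sigma^2<20000\,\sigma^2 .
$$

Let $\sigma^2$ decrease to $V_n$. $\square$

**Proof of Theorem 1.4.** Choose $\eta>0$ with $\kappa_j-\eta>1/(j+1)$, and a sector $V$ of angle $2\pi\eta$. There is a bounded kernel $g$, supported in the part of $V$ within the unit disc, such that $\int gP=P(0)$ for all polynomials of degree less than $s_j$. It is obtained by representing evaluation at $0$ in this finite-dimensional space of polynomials.

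Rotate $V$ and $g$ through a uniformly distributed angle, and put

$$
\gamma_n=\frac1{nh^2}\sum_{i=1}^ng(X_i/h),\qquad h=n^{-1/(2s_j+2)} .
$$

With probability at least $\kappa_j-\eta$ the rotated sector lies in the sector of (1.8) with $l=j$. For such a rotation the bias is at most $\|g\|_1h^{s_j}$, and the variance is at most $\|g\|_2^2/(nh^2)$. By Chebyshev's inequality, $n^{-r_j}$ is obtainable at level $1/(j+1)$. By Theorem 1.2 it is obtainable at every level below $1/j$. The same then holds for $\{a_n\}$ if $\liminf n^{r_j}a_n>0$.

Suppose instead that $n^{r_j}a_n\to0$ along a subsequence. Given $K>0$, apply Lemma 2.3 with $\delta=2Ka_n$, and let $q_i$ be the $n$-fold product of $f_i$. The Schwarz inequality gives

$$
\int|q_i-q_0|\le\big((1+c\,\delta^{1/r_j})^n-1\big)^{1/2},
$$

which tends to $0$ along the subsequence. Since $\int\min_iq_i\ge1-\sum_i\int|q_i-q_0|$, we have $\limsup A_j(n,Ka_n)=1$. Thus (1.6) fails. $\square$

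**Proof of (1.9) and Theorem 1.5.** For (1.9), start with $[0,1]$ and bisect until the length is at most $2a$. At a midpoint $t$, apply the test of Lemma 1.8(b) between $T\le t-a$ and $T>t+a$, and discard the half that is ruled out. Use the same observations throughout.

Until a true hypothesis is ruled out, $T(f)$ stays within $a$ of the current interval. At each of at most $\log_2(1/a)$ stages, at most two dyadic intervals have this property. Summing the error probabilities of their tests, and using the final midpoint as the estimate, gives (1.9).

For the theorem, convert the first experiment of Section 2d by (2.7), with $\eta=1/(4L)$. Prescribe $f(0)=\ell2^{-L}$, where $\ell$ is the true leaf. Let $C$ contain the resulting densities for all $L\ge1$ and all assignments of directions.

Any observation outside the unit ball shows $L$. Once $L$ is known, the question whether $f(0)\le t$ is either trivial or is the one in Lemma 2.4(a). An observation fails to show a given node with probability at most $\eta+1/4\le1/2$. So each error probability of the test is at most $2^{-n}$, and $A^*(n,0)\le2^{1-n}$.

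An estimate within $2^{-L-2}$ of $f(0)$ identifies the true leaf. By Lemma 2.4(b), for every estimator,

$$
\inf_{f\in C}P_f(|\gamma_n-f(0)|\le2^{-L-2})\le\exp(-L4^{-n-1})+\frac n{4L}.
\tag{3.2}
$$

Taking $L=5^n$ proves (1.10).

For the second class prescribe $f(0)=L\ell$ instead. The threshold tests have the same error probabilities. For fixed $n$ and $a$, the right side of (3.2) bounds the least coverage at accuracy $a$ whenever $L>2a$. Let $L\to\infty$. $\square$

**Proof of Theorem 1.6.** By Lemma 1.8(c), multiplying $n$ by an absolute constant makes $A_1(n,a)\le1/24$. Let $Z$ be the set of centers of the covering balls, and let $w^{(0)}$ be uniform on $Z$. For $0\le i<\lambda$, obtain $w^{(i+1)}$ from $w^{(i)}$ by Lemma 2.2, using $\rho=(i+1)a$ and a fresh block of observations. Put

$$
U_i=-\log w^{(i)}\big(B(T(f),(i+1)a)\big).
$$

Then $U_0\le\log N$ and $E_fU_{i+1}\le\frac34E_fU_i+4$. Hence

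$$
E_fU_\lambda\le(3/4)^\lambda\log N+16\le17 .
$$

By Jensen's inequality, a point drawn from $w^{(\lambda)}$ lies within $(\lambda+1)a$ of $T(f)$ with probability at least $e^{-17}$. Repeat the whole procedure independently $J=\lceil3e^{17}\rceil$ times. With probability at least $1-e^{-3}>0.95$, one of the $J$ resulting points is that close.

For each resulting point $z$, test $d(z,T(f))\le(\lambda+1)a$ against $d(z,T(f))>(\lambda+2)a$ on fresh observations. These hypotheses are $a$-separated. By Lemma 1.8, an absolute multiple of $n$ observations makes each error probability at most $1/(20J)$. Let $\gamma$ be the first point for which the first hypothesis is accepted, or any point of $Z$ if there is none. If a close point is present and no test errs, then $d(\gamma,T(f))\le(\lambda+2)a$. This proves (1.11). $\square$

**Proof of Theorem 1.7.** Convert the second experiment of Section 2d by (2.7). Choose distinct points $x_z$ in the open unit ball, one for each parameter $z$, and prescribe $f_\theta(x_z)=d(\theta,z)$. By the triangle inequality,

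$$
\|T(f_\theta)-T(f_{\theta'})\|_\infty=d(\theta,\theta').
$$

Lemma 2.5(a) gives $A_1(1,1)\le\eta+D^2/Q$.

Given an estimator $\gamma$, let $\hat\theta$ minimize $\|\gamma-T(f_z)\|_\infty$ over $z$. If $\|\gamma-T(f_\theta)\|_\infty\le R$, then $d(\hat\theta,\theta)\le2R$. By Lemma 2.5(b),

$$
\inf_\theta P_{f_\theta}(\|\gamma-T(f_\theta)\|_\infty\le R)\le R\eta+(Dk_1\cdots k_D)^{2R}2^{-Q}.
$$

For fixed $R$ the coefficient of $2^{-Q}$ is a polynomial in $Q$. Both bounds are therefore at most $\varepsilon$ when $Q$ is large and $\eta$ is small. $\square$
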